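# Optimal Bounds for Proximity Tables in High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clustering algorithms of Borodin, Ostrovsky and Rabani describe the $(1+\epsilon)$-approximate neighborhoods of $n$ Euclidean points as unions of shared table entries, at total cost $n^{2-\Omega(\epsilon^2)}$. We determine how far such a description can be compressed. Suppose that each point may be reported at most $M$ times to any one query point, where $1\le M\le n^2$. Then the optimal worst case cost (total length of the entries plus number of retrievals) is
$$n^{2-\Theta\left(\epsilon^2+\epsilon\sqrt{\log M/\log n}\right)}.$$
This holds for large $n$ and $C\sqrt{\log\log n/\log n}\le\epsilon\le 1$, with absolute constants. Thus the exponent $\epsilon^2$ is optimal for tables built on disjoint blocks, even if the entries are chosen with all the queries known. For small $\epsilon$, an exponent linear in $\epsilon$ requires reporting some pair $n^{\Omega(1)}$ times. We also show that offline approximate spherical range counting, using additions only, has worst case complexity $n^{2-\Theta(\epsilon^2)}$. The lower bounds are unconditional and hold in dimension $O(\log n)$. They concern these two models, and not the running time of arbitrary clustering algorithms.

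## 1 Introduction

Many clustering rules start from the graph that joins two data points when their distance is at most $\Delta$. This graph can be dense, so a subquadratic algorithm needs an implicit description of it. Borodin, Ostrovsky and Rabani [6] obtained one in every dimension, by allowing pairs at distance between $\Delta$ and $(1+\epsilon)\Delta$ to be classified arbitrarily. They split the data into disjoint blocks of size $n^{\Theta(\epsilon^2)}$ and build a *proximity table* for each block, following Kushilevitz, Ostrovsky and Rabani [16]. A point finds its neighbors by retrieving one entry per block. Many points retrieve the same entry, and the entry needs to be processed only once. This is the source of their running time $n^{2-\Omega(\epsilon^2)}$ for agglomerative clustering.

It is natural to ask whether better tables would improve the exponent. The blocks in [6] are arbitrary, and the tables are built without looking at the queries. One could instead adapt both to the data, use entries of different sizes, or build large entries from small ones.

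We show that none of this helps by more than a constant factor in the exponent. What matters is the *overlap*: the largest number of times that one point is reported to another. One pass of the method of [6] has overlap 1, and their agglomerative clustering algorithm makes $O(1/\epsilon^2)$ passes. Our main result (Theorems 3 and 11) is that with overlap $n^\mu$, $0\le\mu\le2$, the optimal worst case cost is
$$n^{2-\Theta(\epsilon^2+\epsilon\sqrt\mu)}.$$
Here and below $n$ is large and $C\sqrt{\log\log n/\log n}\le\epsilon\le1$. So the exponent stays at $\Theta(\epsilon^2)$ until the overlap reaches $n^{\Theta(\epsilon^2)}$, and then rises gradually to $\Theta(\epsilon)$. The lower bound holds for random points of a Hamming cube of dimension $\Theta(\log n)$.

Overlap is harmless when computing connected components, but not when summing weights over neighborhoods, as in computing densities or centroids. For this task we bound straight line programs of additions of any depth (Theorem 13). Their optimal worst case size is $n^{2-\Theta(\epsilon^2)}$, even if each weight may be counted up to $n^{\epsilon^2}$ times. With unrestricted overcounting, size $n^{2-\Omega(\epsilon)}$ suffices.

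The closest earlier results concern directed Euclidean spanners with Steiner vertices. Andoni and Zhang [3] constructed such spanners with $n^{2-\Omega(\epsilon^2)}$ edges. Jayaram, Patel, Stein, Waingarten and Zhang [12] improved this to $n^{2-\Omega(\epsilon)}$ and proved a lower bound of $n^{2-O(\epsilon)}$, up to logarithmic factors. A spanner may connect a pair by any number of paths. Their results therefore correspond to the end of our tradeoff where the overlap is unrestricted, and we claim no novelty for that end. We know of no previous lower bound beyond $n^{2-O(\epsilon)}$ for any smaller overlap.

Kalavas and Psarros [14] give data structures for approximate spherical range counting in high dimension, and point out the difficulty of using locality sensitive hashing to count. Theorem 13 proves that, with additions only, counting is indeed harder than covering. Our model of addition programs is the offline semigroup model (see Chazelle [9]). The benefit of overcounting was studied in fixed dimension by Arya, Malamatos and Mount [4], and for general matrices in the literature surveyed by Jukna and Sergeev [13].

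Our lower bounds do not apply to all clustering algorithms, and faster ones are known. For approximate minimum spanning trees, Har-Peled, Indyk and Motwani [11] obtain an exponent of $2-\Omega(\epsilon)$ using polynomially many hash tables. Alman, Chan and Williams [1] obtain $2-\tilde\Omega(\epsilon^{1/3})$ using polynomials and fast matrix multiplication.

The lower bound has two parts. First we show that a large rectangle in the Hamming cube in which orthogonal pairs are not too rare contains a comparable number of distant pairs. Then we transfer this to all rectangles, however small, in a random sample. We use several known ideas. Charging a rectangle for pairs that it did not need to cover resembles the "jokers" in the gap Hamming lower bound of Chakrabarti and Regev [7]. Improving a rectangle by fixing one coordinate goes back to Frankl and Rödl [10]. Fourier decay of the kind we need was proved by Rao and Yehudayoff [17]. The transfer uses short fingerprints, in the spirit of Kleitman and Winston [15].

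## 2 Preliminaries

Let $P$ be a set of $n$ points in a Euclidean space, and let $\Delta,\epsilon>0$. An ordered pair $(x,y)\in P^2$ is *near* if $\|x-y\|\le\Delta$, and *far* if $\|x-y\|>(1+\epsilon)\Delta$.

A *table system* for $P$ is a list of rectangles $I_k\times J_k\subseteq P^2$ that cover every near pair and no far pair. We think of $J_k$ as an entry, and of $I_k$ as the set of points that retrieve it.

- The *cost* of the system is $\sum_k(|I_k|+|J_k|)$.
- Its *overlap* is the largest number of rectangles that contain the same pair.

We do not charge for finding the entries or for deciding which ones to retrieve. Let $W(n,\epsilon,M)$ be the maximum, over all dimensions and all $P$ and $\Delta$, of the least cost of a table system with overlap at most $M$. A system with no redundant rectangle has at most $n^2$ rectangles, so $M=n^2$ imposes no restriction.

Fix a sufficiently large absolute constant $C_0$. We call $(n,\epsilon,M)$ *admissible* if
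$$n\ge C_0,\qquad C_0\sqrt{\ln\ln n/\ln n}\le\epsilon\le1,\qquad 1\le M\le n^2 .$$
We write
$$\mu=\frac{\ln M}{\ln n},\qquad \gamma=\epsilon^2+\epsilon\sqrt\mu .$$
All constants hidden in asymptotic notation are absolute and do not depend on $C_0$. For admissible parameters $n^{\gamma}\ge n^{\epsilon^2}\ge(\ln n)^{C_0^2}$, which lets us absorb logarithmic factors into the exponents.

Let $H=\{-1,1\}^d$, and let $\nu$ be the uniform probability measure on $H$. For a complex number $z$, define the operator
$$(\mathcal T_zf)(x)=\mathrm E_{y\sim\nu}\Big[f(y)\prod_{k=1}^d(1+zx_ky_k)\Big].$$
Besides standard tail bounds, we use Beckner's inequality for the cube [5].

**Lemma 1 (Beckner).** Let $t$ be real with $0<|t|\le1$, let $p=1+t^2$, and let $1/p+1/p'=1$. Then $\|\mathcal T_{it}f\|_{L_{p'}(\nu)}\le\|f\|_{L_p(\nu)}$ for every $f:H\to\mathbb C$.

## 3 Tables with Bounded Overlap

In this section we prove the upper bound. As in [16], entries are addressed by a short random sketch. We exploit overlap by lowering the acceptance threshold and repeating, much as thresholds are shifted in time-space tradeoffs for near neighbor search [2].

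**The sketch.** The Gaussian kernel is positive semidefinite, so there are unit vectors $v_x$, $x\in P$, with $\langle v_x,v_y\rangle=2^{-\|x-y\|^2/\Delta^2}$. A random hyperplane through the origin separates $v_x$ and $v_y$ with probability $\frac1\pi\arccos\langle v_x,v_y\rangle$ (see [8]). For a near pair this is at most $p_1=\frac13$. For a far pair we have $\langle v_x,v_y\rangle\le\frac12 4^{-\epsilon}\le\frac12-\frac{3\epsilon}8$, so the probability is at least $p_2=\frac13+\frac\epsilon9$.

Let $L=\lfloor\frac14\log_2n\rfloor$. The sketch of $x$ is the string of $L$ bits given by $L$ independent hyperplanes.

**The construction.** The parameters are a threshold $t$ and a number of rounds $R$. In each round we draw new sketches and do the following.

1. For each $a\in\{0,1\}^L$, list in any order the points whose sketch is within Hamming distance $t$ of $a$. Every dyadic interval of this list becomes an entry.
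2. Each point $x$ takes the list addressed by its own sketch. Suppose that $r_x$ points of this list are far from $x$. The remaining points form at most $r_x+1$ intervals, and $x$ retrieves them as a disjoint union of $O((r_x+1)\log n)$ entries.

After the last round, each near pair that is still uncovered gets a rectangle of its own.

**Correctness.** Every near pair is covered, and no far pair is. A round covers a pair at most once, so the overlap is at most $R$.

**Analysis.** Let $q_i=\Pr[\mathrm{Bin}(L,p_i)\le t]$ for $i=1,2$.

**Claim 2.** The expected cost is $O\big(R(n^{5/4}+q_2n^2)\log n+(1-q_1)^Rn^2\big)$.

**Proof.** A round has at most $n^{1/4}$ lists, and the entries of each list have total length $O(n\log n)$. A far pair contributes to $\sum_xr_x$ with probability at most $q_2$. A near pair is covered in each round, independently, with probability at least $q_1$. ∎

**Theorem 3.** For admissible parameters, $W(n,\epsilon,M)\le n^{2-\Omega(\gamma)}$.

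**Proof.** First suppose that $\sqrt\mu\le\epsilon$, so that $\gamma\le2\epsilon^2$. Take $R=1$ and $t=(p_1+p_2)L/2$. By Hoeffding's inequality, both $q_2$ and $1-q_1$ are at most $\exp(-2L(\epsilon/18)^2)=n^{-\Omega(\epsilon^2)}$. Claim 2 gives the bound.

Now suppose that $\sqrt\mu>\epsilon$, so that $\gamma\le2\epsilon\sqrt\mu$ and $M\ge(\ln n)^{C_0^2}$. Put $s=\sqrt\mu/10$, and note that $1/L\le s\le1/7$. Take
$$t=\lfloor(\tfrac13-s)L\rfloor,\qquad R=\lceil(\ln n)/q_1\rceil .$$
The relative entropy of a coin of bias $t/L$ with respect to a coin of bias $\frac13$ is at most $\frac92(\frac13-\frac tL)^2\le18s^2$. Hence
$$q_1\ge \frac{e^{-18s^2L}}{L+1}\ge\frac{M^{-1/10}}{L+1}.$$
It follows that $R\le M^{1/8}\le\min(M,n^{1/4})$. Also $(1-q_1)^R\le1/n$.

For $k\le t$, the ratio of the two binomial probabilities of the value $k$ is
$$\Big(\frac{p_2}{p_1}\Big)^k\Big(\frac{1-p_2}{1-p_1}\Big)^{L-k}\le\exp\Big((p_2-p_1)\frac{k-p_1L}{p_1(1-p_1)}\Big)\le e^{-\epsilon sL/2}.$$
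Thus $Rq_2\le(1+\ln n)\,n^{-\Omega(\epsilon\sqrt\mu)}$. By Claim 2 the expected cost is $O(n^{3/2}\log n+n^{2-\Omega(\epsilon\sqrt\mu)}\log^2n)$, which is at most $n^{2-\Omega(\gamma)}$. ∎

## 4 Inner Products in Large Rectangles

In this section we compare the number of orthogonal pairs in a rectangle of the cube with the number of pairs whose inner product is substantially negative.

**Notation.** For nonempty $A,B\subseteq H$, let $X\in A$ and $Y\in B$ be independent and uniform, and let $S=\langle X,Y\rangle$. We call $A\times B$ *large* if $\nu(A)\nu(B)\ge e^{-d/4}$. For a function $w:\mathbb R\to\mathbb R$ and any $A,B\subseteq H$, put
$$w[A,B]=4^{-d}\sum_{x\in A,\,y\in B}w(\langle x,y\rangle).$$

**Windows.** We first show that in a large rectangle, $S$ cannot avoid an interval that lies close to the bulk of its distribution. An estimate like the next one follows from [17, Theorem 7]. We give a short derivation with explicit constants.

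**Claim 4.** If $A\times B$ is large and $|\omega|\le\pi/4$, then $|\mathrm E\,e^{i\omega S}|\le e^{-d\omega^2/8}$.

**Proof.** Assume $\omega\ne0$. Put $t=\tan\omega$ and $p=1+t^2$, so that $1/p=\cos^2\omega$. We have $e^{i\omega\langle x,y\rangle}=\cos^d\omega\,\prod_k(1+itx_ky_k)$. By Hölder's inequality and Lemma 1,
$$\nu(A)\nu(B)\,|\mathrm E\,e^{i\omega S}|\le\cos^d\omega\;\|1_A\|_p\,\|\mathcal T_{it}1_B\|_{p'}\le\cos^d\omega\;(\nu(A)\nu(B))^{\cos^2\omega}.$$
Therefore $|\mathrm E\,e^{i\omega S}|\le e^{-(d/2)\sin^2\omega}\,e^{(d/4)\sin^2\omega}$. Finally, $\sin^2\omega\ge\omega^2/2$ in this range. ∎

**Lemma 5.** There is an absolute constant $C_1\ge2$ with the following property. Let $A\times B$ be large, let $z\in\mathbb R$, and let $\sqrt d\le u\le d/C_1$. If $\Pr[|S-z|\le49u]\ge\frac12$, then
$$\Pr[|S-z|\le u]\ge e^{-C_1u^2/d}.$$

**Proof.** We use a test function that is positive outside the window and has little weight on low frequencies. Put
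$$a=8\cdot49^2,\qquad k=\Big\lceil \frac{e^{a+3}u^2}{4d}\Big\rceil,\qquad \sigma=\frac u{4\sqrt k},\qquad Z=\frac{S-z}\sigma .$$
Since $u^2\ge d$, we have $k\le e^{a+3}u^2/(2d)$. Hence $e^{-a-3}d/8\le\sigma^2\le e^{-a-3}d/4$.

Let $G$ be a standard Gaussian, and let $\kappa=\mathrm E\,G^{2k}\le(2k)^k$. Define
$$h(t)=(-1)^k\,\mathrm E\big[G^{2k}e^{iGt}\big]=\mathrm{He}_{2k}(t)\,e^{-t^2/2},$$
where $\mathrm{He}_{2k}$ is the monic Hermite polynomial. Clearly $|h|\le\kappa$. The polynomial is even. Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2k-1}$, so they lie in $[-\sqrt{8k},\sqrt{8k}]$. It follows that $\mathrm{He}_{2k}(t)\ge(8k)^k\ge\kappa$ for $|t|\ge4\sqrt k$.

Consequently $h(Z)\ge0$ when $|S-z|>u$, and $h(Z)\ge\kappa e^{-ak}$ when $u<|S-z|\le49u$. With $q=\Pr[|S-z|\le u]$, this gives
$$\mathrm E\,h(Z)/\kappa\ \ge\ (\tfrac12-q)e^{-ak}-q\ \ge\ \tfrac12e^{-ak}-2q. \tag{1}$$

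For an upper bound, condition on $G$ in the definition of $h$. When $|G|\le\pi\sigma/4$, apply Claim 4 with $\omega=G/\sigma$. Otherwise use $1\le e^{G^2/4-\sigma^2/8}$. Since $\mathrm E[G^{2k}e^{-cG^2}]=\kappa(1+2c)^{-k-1/2}$ for $c>-\frac12$, we obtain
$$|\mathrm E\,h(Z)|/\kappa\ \le\ (4\sigma^2/d)^k+2^{k+1}e^{-\sigma^2/8}. \tag{2}$$
The first term is at most $e^{-(a+3)k}\le e^{-ak}/8$. As $u\le d/C_1$, we have $k\le e^{a+3}d/(2C_1^2)$. For large $C_1$ this implies $\sigma^2/8\ge(a+4)k$, and then the second term is also at most $e^{-ak}/8$.

Comparing (1) and (2) gives $q\ge e^{-ak}/8$. This is at least $e^{-C_1u^2/d}$ if $C_1$ is large enough. ∎

**Rare orthogonal pairs.** When the overlap is large, a table system can afford rectangles in which orthogonal pairs are rare. Then the value $0$ is far from the bulk of $S$, and Lemma 5 does not apply directly. The following lemma handles this case. The square root in its factor $T$ produces the term $\epsilon\sqrt\mu$.

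**Lemma 6.** There is an absolute constant $C_2$ with the following property. Let $d\ge C_2$, $\sqrt{2\ln d/d}\le\eta\le1/C_2$ and $0\le\lambda\le d/C_2$. Put
$$T=\exp\big(C_2(\eta^2d+\eta\sqrt{\lambda d})\big).$$
Then for all $A,B\subseteq H$,
$$1_{\{0\}}[A,B]\ \le\ T\cdot1_{(-\infty,-\eta d]}[A,B]+e^{-\lambda}\nu(A)\nu(B)+e^{-d/32}.$$

**Proof.** Put $b=1/C_1$ and $j_0=\lceil\sqrt{\lambda d/b}\,\rceil$. For integers $0\le j\le j_0$ define
$$T_j=e^{C_1\eta^2d+2\eta j},\qquad \theta_j=e^{-bj^2/d},$$
$$w_j(s)=e^{-2js/d}\,1_{[0,d/2]}(s)-T_j\,1_{[-2\eta d,-\eta d]}(s)-\theta_j .$$
If $C_2$ is large enough, then $j_0\le d/64$, $\eta\le1/C_1$, $\eta d\ge16\sqrt d$ and $T_{j_0}\le T$. Also $\theta_{j_0}\le e^{-\lambda}$. So it suffices to prove that $w_{j_0}[A,B]\le e^{-d/32}$ for all $A,B$. Suppose that this fails for some rectangle.

For nonempty $A$, let $\rho(A)$ be the Euclidean distance from the origin to the convex hull of $A$, and let
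$$\phi(A)=\nu(A)^{-1/2}e^{\rho(A)^2/8}.$$
Neither factor decreases when we pass to a nonempty subset. If $\rho(A)>0$, then $A$ lies in a halfspace at distance $\rho(A)$ from the origin. So Hoeffding's inequality gives $\nu(A)\le e^{-\rho(A)^2/2}$, and hence $1\le\phi(A)\le\nu(A)^{-3/4}$.

Choose nonempty $A,B$ and $0\le j\le j_0$ to maximize
$$\Psi(A,B,j)=5^{-j}\,w_j[A,B]\,\phi(A)\,\phi(B).$$
By our supposition, the maximum is at least $5^{-d/64}e^{-d/32}\ge e^{-d/16}$. Since $w_j\le1$, it is at most $(\nu(A)\nu(B))^{1/4}$. Thus $A\times B$ is large and $w_j[A,B]>0$. As $w_0\le0$ everywhere, we have $j\ge1$. Maximality and the monotonicity of $\phi$ give
$$w_{j-1}[A',B']\le\tfrac15\,w_j[A,B]\qquad\text{for all }A'\subseteq A,\ B'\subseteq B. \tag{3}$$

The next two claims locate the bulk of $S$ in this rectangle.

**Claim 7.** $\operatorname{Var}S\le64d$.

**Proof.** Let $A'\subseteq A$ have size $q|A|>0$. Maximality gives $w_j[A\setminus A',B]\le\sqrt{1-q}\;w_j[A,B]$, so $w_j[A',B]\ge\frac q2\,w_j[A,B]$. Applying maximality to $A'$ now yields
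$$q\le4\exp\big(-(\rho(A')^2-\rho(A)^2)/4\big).$$

Let $a$ be the point of the convex hull of $A$ that is closest to the origin. Every $a'$ in this hull satisfies $\|a'\|^2\ge\|a\|^2+\|a'-a\|^2$. For a unit vector $v$ and $t\ge0$, take $A'=\{x\in A:\langle x-a,v\rangle\ge t\}$. If this set is nonempty, then $\rho(A')^2\ge\rho(A)^2+t^2$. Using both $v$ and $-v$, we get
$$\Pr[|\langle X-a,v\rangle|\ge t]\le8e^{-t^2/4}.$$
Integrating gives $\operatorname{Var}\langle X,v\rangle\le32$. The same holds for $Y$. Since $\|Y\|^2=d$ and $\|\mathrm EX\|^2\le d$,
$$\operatorname{Var}S=\mathrm E\operatorname{Var}(S\mid Y)+\operatorname{Var}\langle\mathrm EX,Y\rangle\le64d.\qquad∎$$

**Claim 8.** $|\mathrm ES|<2bj$.

**Proof.** Suppose not, and let $\xi\in\{-1,1\}$ be the sign of $\mathrm ES$. Consider the $2d$ rectangles
$$\{x\in A:x_k=c\}\times\{y\in B:y_k=-\xi c\},\qquad 1\le k\le d,\quad c=\pm1 .$$
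A pair with inner product $s$ lies in $(d-\xi s)/2$ of them. So the average value of $w_{j-1}[\cdot,\cdot]$ on these rectangles is $\frac14\tilde w[A,B]$, where $\tilde w(s)=(1-\xi s/d)\,w_{j-1}(s)$. We compare $\tilde w$ with $w_j$ term by term.

- For $0\le s\le d/2$ we have $1-\xi s/d\ge e^{-2s/d}$. So the positive term of $\tilde w$ is at least that of $w_j$.
- For $-2\eta d\le s\le-\eta d$ we have $(1-\xi s/d)\,T_{j-1}\le e^{2\eta}T_{j-1}=T_j$.
- For the last term, $\mathrm E[1-\xi S/d]\,\theta_{j-1}\le e^{-2bj/d}\,\theta_{j-1}\le\theta_j$.

Hence $\tilde w[A,B]\ge w_j[A,B]$. One of the rectangles therefore has $w_{j-1}$-value at least $\frac14w_j[A,B]$, contradicting (3). ∎

We return to the proof of Lemma 6. By the two claims and Chebyshev's inequality, with probability at least $\frac12$,
$$|S|\le2bj+12\sqrt d\le3\max(bj,\eta d). \tag{4}$$
Put $U=\mathrm E[e^{-2jS/d}1_{[0,d/2]}(S)]$ and $F=\Pr[-2\eta d\le S\le-\eta d]$, so that
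$$\frac{w_j[A,B]}{\nu(A)\nu(B)}=U-T_jF-\theta_j>0 .$$

Suppose first that $bj<\eta d$. By (4), Lemma 5 applies with $z=-3\eta d/2$ and $u=\eta d/2$. It gives $F\ge e^{-C_1\eta^2d/4}$. Then $T_jF\ge1\ge U$, a contradiction.

Suppose instead that $bj\ge\eta d$. By (4), Lemma 5 applies with $z=u=bj/16$. It gives $\Pr[0\le S\le bj/8]\ge e^{-bj^2/(256d)}$. On this event $e^{-2jS/d}\ge e^{-bj^2/(4d)}$, so $U\ge e^{-bj^2/(2d)}$. Since $bj^2/d\ge\eta^2d\ge2\ln d$, it follows that $U\ge d\,\theta_j$. Using $\eta\le\frac12$ and $j\le d/64$, we get
$$(1-e^{-2\eta})U\ge\eta U\ge\eta d\,\theta_j\ge2\theta_j\ge\theta_{j-1}.$$
Therefore
$$\frac{w_{j-1}[A,B]}{\nu(A)\nu(B)}\ \ge\ U-e^{-2\eta}T_jF-\theta_{j-1}\ \ge\ e^{-2\eta}(U-T_jF).$$
Thus $w_{j-1}[A,B]\ge e^{-1}w_j[A,B]$, which contradicts (3). ∎

## 5 The Lower Bound

Lemma 6 says nothing about very small rectangles, and every rectangle within a set of $n\ll 2^{d/64}$ points is very small. We show that a random sample nevertheless inherits the inequality, up to a constant factor and an error proportional to the cost of the rectangle.

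**Lemma 9.** Let $N\ge2$, and let $f,g:H\times H\to[0,1]$ be symmetric. Assume that $\sum_{A\times B}f\le\sum_{A\times B}g$ whenever $\nu(A),\nu(B)\ge N^{-3}$. Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent uniform points of $H$, and put $K=800d^2\lceil\log_2N\rceil+1$. With probability $1-O(1/N)$, all $I,J\subseteq\{1,\dots,N\}$ satisfy
$$\sum_{i\in I,\,j\in J}\big(f(x_i,y_j)-32g(x_i,y_j)\big)\le K(|I|+|J|).$$

**Proof.** For a set or sequence $B$ of points of $H$, let $f_B(x)$ and $g_B(x)$ be the averages of $f(x,y)$ and $g(x,y)$ over $y\in B$. We use the following fact twice: a fixed set of measure less than $N^{-3}$ contains $r$ or more of $N$ independent uniform points with probability at most $N^{-2r}$.

*Sampling one side.* We first show that with probability $1-O(1/N)$,
$$\sum_{i=1}^N\max\{0,\ f_B(x_i)-32g_B(x_i)\}\le K\qquad\text{for all $B$ with }\nu(B)\ge N^{-3}. \tag{5}$$
For $1\le\ell\le\lceil\log_2N\rceil$, put $\zeta=2^{-\ell}$ and $m=400d/\zeta$. To each sequence $\Sigma\in H^m$ associate the set
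$$V_\Sigma=\{x\in H:\ f_\Sigma(x)\ge3\zeta/4,\ g_\Sigma(x)\le\zeta/4\}.$$
There are $2^{dm}$ such sequences, and $2^{dm}N^{-2dm}\le N^{-3}$. So with probability $1-O(1/N)$, for every $\ell$, each $V_\Sigma$ of measure less than $N^{-3}$ contains fewer than $dm$ of the $x_i$. Assume that this happens.

Fix $B$ as in (5), and fix $\ell$. Draw $\Sigma$ by sampling $m$ independent uniform points of $B$. By Chernoff's bound, for given $x\in H$ and $h\in\{f,g\}$, the inequality
$$|h_\Sigma(x)-h_B(x)|\le(h_B(x)+\zeta)/8$$
fails with probability at most $2e^{-m\zeta/136}$. Since $4\cdot2^de^{-m\zeta/136}<1$, some $\Sigma$ satisfies all these inequalities.

For this $\Sigma$, every $x\in V_\Sigma$ has $f_B(x)\ge5\zeta/9>3\zeta/7\ge g_B(x)$. The hypothesis, applied to $V_\Sigma\times B$, forces $\nu(V_\Sigma)<N^{-3}$.

On the other hand, suppose that $\zeta\le f_B(x)\le2\zeta$ and $f_B(x)>32g_B(x)$. Then $g_B(x)<\zeta/16$, and so $x\in V_\Sigma$. The sample points of this kind thus contribute at most $2\zeta\cdot dm=800d^2$ to the sum in (5). We add this up over $\ell$. The remaining positive terms have $f_B(x_i)<1/N$ and contribute at most 1. This proves (5).

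*Sampling the other side.* Fix $x_1,\dots,x_N$ satisfying (5). For nonempty $I$, let
$$B_I=\Big\{y\in H:\ \sum_{i\in I}\big(f(x_i,y)-32g(x_i,y)\big)>K\Big\}.$$
Then $\nu(B_I)<N^{-3}$, since otherwise averaging over $y\in B_I$ contradicts (5). The probability that some $B_I$ contains $|I|$ or more of the $y_j$ is therefore at most $\sum_{r\ge1}N^rN^{-2r}=O(1/N)$. The same argument applies with the two sides exchanged.

*Peeling.* Assume that none of these failures occurs. If $1\le|I|\le|J|$, then some $j\in J$ has $y_j\notin B_I$. Deleting $j$ from $J$ lowers the sum in the lemma by at most $K$. If $1\le|J|<|I|$, we delete an element of $I$ in the same way. After at most $|I|+|J|$ deletions one side is empty, and the sum is zero. ∎

**The point set.** Let $(n,\epsilon,M)$ be admissible, with $4\epsilon\le1/C_2$. Let $d$ be the least even integer that is at least $\max(300,3C_2)\ln n$. Put
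$$N=\lfloor n/2\rfloor,\qquad\Delta=\sqrt{2d},\qquad\eta=4\epsilon,\qquad\lambda=\ln(256M\sqrt d).$$
The set $P$ consists of $n$ independent uniform points of $H$, the first $2N$ of which we name $x_1,\dots,x_N,y_1,\dots,y_N$. Since $\|x-y\|^2=2(d-\langle x,y\rangle)$, orthogonal pairs are near, and pairs with $\langle x,y\rangle\le-\eta d$ are far.

By admissibility, $\lambda\le3\ln n$ and $\eta^2d\ge2\ln d$, so Lemma 6 applies. Let $T$ be as in Lemma 6, and $K$ as in Lemma 9.

**Claim 10.** With probability $1-o(1)$ the points are distinct and the following hold.

1. At least $N^2/(2\sqrt d)$ of the pairs $(x_i,y_j)$ are orthogonal.
2. For all $I,J$, if no pair $(x_i,y_j)$ with $i\in I$ and $j\in J$ is far, then the number of orthogonal pairs among them is at most
$$\frac{|I||J|}{4M\sqrt d}+2TK(|I|+|J|).$$

**Proof.** Two points coincide with probability at most $n^22^{-d}=o(1)$. A pair is orthogonal with probability $\binom d{d/2}2^{-d}\ge1/\sqrt{2d}$. These events are pairwise independent, so part 1 follows from Chebyshev's inequality.

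For part 2, let
$$f(x,y)=\frac{1_{\{0\}}(\langle x,y\rangle)}{2T},\qquad g(x,y)=\frac{1_{(-\infty,-\eta d]}(\langle x,y\rangle)}2+\frac{e^{-\lambda}}T .$$
Both functions take values in $[0,1]$. If $\nu(A),\nu(B)\ge N^{-3}$, then $e^{-d/32}\le n^{-9}\le e^{-\lambda}\nu(A)\nu(B)$. So Lemma 6, divided by $2T$, gives the hypothesis of Lemma 9. On a rectangle with no far pair, $g$ equals $e^{-\lambda}/T$. Multiplying the conclusion of Lemma 9 by $2T$ proves part 2, as $64e^{-\lambda}=1/(4M\sqrt d)$. ∎

**Theorem 11.** For admissible parameters, there are $\Delta>0$ and a set of $n$ points in $\{-1,1\}^d$, with $d=O(\log n)$, for which every table system of overlap at most $M$ costs at least $n^{2-O(\gamma)}$. Consequently,
$$W(n,\epsilon,M)=n^{2-\Theta(\epsilon^2+\epsilon\sqrt\mu)}.$$

**Proof.** If $4\epsilon>1/C_2$, then $\gamma=\Omega(1)$ and the lower bound is trivial. Otherwise fix $P$ as in Claim 10, and take a table system of cost $W$ and overlap at most $M$. Restrict each rectangle $I_k\times J_k$ to pairs of the form $(x_i,y_j)$. The restricted rectangles contain no far pair, cover all orthogonal pairs $(x_i,y_j)$, and have total area at most $MN^2$. Summing part 2 of Claim 10 over them gives
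$$\frac{N^2}{2\sqrt d}\le\frac{N^2}{4\sqrt d}+2TKW,\qquad\text{so}\qquad W\ge\frac{N^2}{8TK\sqrt d}.$$
We have $\lambda=\mu\ln n+O(\ln\ln n)=O((\mu+\epsilon^2)\ln n)$. Therefore $\ln T=O(\gamma\ln n)$. Also $K\sqrt d=(\ln n)^{O(1)}\le n^{O(\gamma)}$. This proves the lower bound, and Theorem 3 gives the matching upper bound. ∎

The same proof gives the lower bound for the Hamming metric, with $\Delta=d/2$, and hence for the $L_1$ norm.

## 6 Range counting and addition programs

In offline approximate spherical range counting, each $y\in P$ has a weight $z_y$. For each $x\in P$ we want the total weight of a set that contains all points near $x$ and no point far from $x$.

An *addition program* is a straight line program whose inputs are the variables $z_y$, and whose instructions each add two earlier values. It may depend arbitrarily on $P$. Its *size* is the number of inputs and instructions. For each $x$, a designated output has the form $\sum_ya(x,y)z_y$, with nonnegative integer coefficients. We require $a(x,y)\ge1$ for near pairs and $a(x,y)=0$ for far pairs. The *overlap* of the program is its largest output coefficient, so range counting is the case of overlap 1.

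A program can build entries from other entries to any depth. The next lemma limits the gain from doing so.

**Lemma 12.** If $P$ has an addition program of size $s$ and overlap at most $M$, then for every integer $k\ge2$ it has a table system of overlap at most $M$ and cost at most $2ks+Mn^2/k$.

**Proof.** View each value as a multiset of variables. In program order, we write each value as a sum of *pieces* and a *remainder* of size less than $k$. An input is its own remainder. At an addition, we collect the pieces of both operands and join their remainders. If the joined remainder has size at least $k$, it becomes a new piece, and the remainder becomes empty. Thus there are at most $s-n$ distinct pieces, each of size between $k$ and $2k$.

The support of each piece is an entry, retrieved by the points in whose output that piece occurs. Each point also retrieves the support of its own output's remainder, as a private entry. A pair $(x,y)$ is covered if and only if $a(x,y)>0$, and it is covered at most $a(x,y)$ times.

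An output has size at most $Mn$, so it uses at most $Mn/k$ pieces. The total cost is at most $2k(s-n)+Mn^2/k+kn$. ∎

**Theorem 13.** For admissible parameters, the optimal worst case size of an addition program of overlap at most $M$ lies between $n^{2-O(\gamma)}/M$ and $n^{2-\Omega(\gamma)}$. In particular, it is $n^{2-\Theta(\epsilon^2)}$ for range counting, and more generally for every $M\le n^{\epsilon^2}$.

**Proof.** A table system of cost $W$ gives a program with the same overlap and size at most $n+W$. So the upper bound follows from Theorem 3.

For the lower bound, take the point set of Theorem 11. Let $W\le2n^2$ be the least cost of a table system for it with overlap at most $M$. Apply Lemma 12 with $k=\lceil4Mn^2/W\rceil$, which satisfies $2\le k\le6Mn^2/W$. We get $\frac34W\le2ks$, and therefore
$$s\ge\frac{W^2}{16Mn^2}\ge\frac{n^{2-O(\gamma)}}M .$$
If $M\le n^{\epsilon^2}$, then $\gamma\le2\epsilon^2$, and both bounds have the form $n^{2-\Theta(\epsilon^2)}$. ∎

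When $\mu$ is much larger than $\epsilon^2$, the factor $M$ leaves a gap in Theorem 13. We do not know whether the full tradeoff of Theorem 11 holds for programs of unbounded depth.
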